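# A short proof that diameter interdiction is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network that stays connected after some nodes fail may still be left with long communication paths. Validi and Buchanan showed that, for each fixed $L \ge 5$, it is NP-complete to decide whether deleting a given number of vertices can raise a graph's diameter above $L$. Their proof starts from the hardness of length-bounded cuts and uses different constructions for odd and even $L$. In this paper, we prove the same theorem directly from Vertex Cover, with one construction for all $L \ge 5$. We place a tripartite graph inside a chain of $L+2$ cliques so that each of its edges is a shortcut. The diameter exceeds $L$ exactly when the deleted vertices cover these shortcuts, provided that no clique is deleted entirely. We also recover their results on computing the fault diameter and on separating length-bounded vertex cut inequalities under hop-based distances.

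**Keywords:** fault diameter; interdiction; length-bounded cut; vertex cover; virtual backbone; separation problem

## 1 Introduction

When a node of a communication network fails, the messages that it relayed must take detours. Connectivity guarantees that detours exist, but not that they are short. For example, the 6-cycle has diameter three, and deleting any vertex leaves a path of diameter four. The fault diameter (Xu, 2001) measures the worst outcome of this kind.

**Definition 1** (fault diameter)**.** *The $f$-fault diameter $D_f(G)$ of a graph $G=(V,E)$ is the largest value of $\operatorname{diam}(G-C)$ over all $C \subseteq V$ with $|C|<f$.*

Xu et al. (2005) asked whether this quantity is NP-hard to compute. Validi and Buchanan (2019) answered the question in their study of low-latency virtual backbones. Their Theorem 3 says that the following problem is NP-complete for each fixed $L \ge 5$.

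**Problem:** Diameter Interdiction by Node Deletion.
**Input:** A simple undirected graph $G$, a budget $q$, and a length bound $L$.
**Question:** Does deleting some set of $q$ vertices leave a graph of diameter more than $L$?

This theorem also underlies their hardness results for separation and for verifying fault-tolerant backbones. In this paper, we give a short proof of it that assumes only the NP-completeness of Vertex Cover.

### 1.1 Previous Work

In the two-terminal version of the problem, vertices $a$ and $b$ are given, and only their distance must be raised above $L$. This version reduces to minimum cut when $L \le 4$ (Lovász et al., 1978). Baier et al. (2010) proved it NP-hard for $L \ge 5$ by a gadget reduction from Vertex Cover. Lee (2016) derived stronger inapproximability bounds from the Unique Games Conjecture using layered instances.

To pass from two terminals to the diameter, one must keep every other pair of vertices close without bringing $a$ and $b$ closer. Validi and Buchanan (2019) do this by attaching a separate chain of $(q+1)$-cliques to each vertex of a two-terminal instance and joining the chains at a hub. The chains and the hub depend on the parity of $L$. Their argument thus consists of the reduction of Baier et al. and two further constructions. It is the only earlier proof that we know.

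We borrow three ideas.

- The first is to encode vertex cover in a *tripartite* graph so that an uncovered edge gives a short path between two terminals. Bazgan et al. (2019, Theorem 1) use this for edge deletion and attribute it to the vertex-deletion reductions of Khachiyan et al. (2008, Theorems 8 and 11). Bérczi et al. (2016) also start from tripartite vertex cover for other cut problems.
- The second is the double subdivision of Poljak (1974), which makes any graph tripartite.
- The third is the standard use of $q+1$ copies of a vertex to withstand $q$ deletions, as in the chains of Validi and Buchanan.

What we add is to put the tripartite graph *inside a single chain*. The chain then both completes each uncovered edge to a short path and keeps all other pairs close. No two-terminal instance, hub, or parity distinction is needed.

### 1.2 Notation and Terminology

Graphs are simple and undirected in Section 2. In Section 3, they are directed and have no loops or parallel edges. All distances are hop-based: $\operatorname{dist}_G(u,v)$ is the least number of edges on a path from $u$ to $v$, or $\infty$ if there is no such path. The largest distance is $\operatorname{diam}(G)$. We write $G-C$ for the graph left by deleting the vertices of $C$, and say that its vertices and edges *survive*.

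A set *covers* a graph $H$ if it contains an endpoint of every edge of $H$. The least size of such a set is $\tau(H)$. Vertex Cover asks, given a graph $G'=(V',E')$ and an integer $0 \le k \le |V'|$, whether $\tau(G') \le k$. It is NP-complete (Karp, 1972).

### 1.3 Our Contributions

In Section 2, we give the new proof of Validi and Buchanan's Theorem 3 and deduce that the fault diameter is NP-hard to compute.

In Section 3, we recover their Theorem 4 on separation and their Corollary 4 on verification. These deductions follow theirs, and the polynomial cases use the argument of Lovász et al. (1978). We include them for completeness.

In Section 4, we conclude.

## 2 The Complexity of Diameter Interdiction

In this section, we first prove the main theorem and then apply it to the fault diameter.

### 2.1 A Reduction from Vertex Cover

**Theorem 1** (Validi and Buchanan, 2019)**.** Diameter Interdiction by Node Deletion *is NP-complete for every fixed integer $L \ge 5$.*

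The proof has two steps. Lemma 1 makes the Vertex Cover instance tripartite, and Lemma 2 turns its edges into shortcuts.

Given $G'=(V',E')$, order the endpoints $u,v$ of each edge $e$ arbitrarily, and replace $e$ by a path $u$-$e'$-$e''$-$v$ through two new vertices. Call the result $H$. Its vertices split into three independent sets
$$X_1 := V', \qquad X_3 := \{e' \mid e \in E'\}, \qquad X_5 := \{e'' \mid e \in E'\}.$$

**Lemma 1** (Poljak, 1974)**.** $\tau(H)=\tau(G')+|E'|$.

*Proof.* ($\le$) Take a minimum cover of $G'$. For each path $u$-$e'$-$e''$-$v$, add $e''$ if $u$ is in the cover, and add $e'$ otherwise. The result covers $H$.

($\ge$) Let $C$ cover $H$, and suppose that exactly $t$ edges of $G'$ have no endpoint in $C$. Then $\tau(G') \le |C \cap V'|+t$. The set $C$ contains at least one of $e',e''$ for every $e \in E'$, and it contains both for each of these $t$ edges. Hence $|C| \ge |C \cap V'|+|E'|+t \ge \tau(G')+|E'|$. □

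Now let $q \ge 0$ and $L \ge 5$ be integers. Construct $G=(V,E)$ from $H$ as follows.

1. Form *layers* $V_0,V_1,\dots,V_{L+1}$, each with $q+1$ new vertices. For $i \in \{1,3,5\}$, also put $X_i$ in $V_i$.
2. Keep the edges of $H$, and join every two vertices that lie in the same layer or in consecutive layers.

Figure 1 shows the case $L=5$.

```
        +-------------------------------+
        |                               |
V0 ==== V1 ==== V2 ==== V3 ==== V4 ==== V5 ==== V6
        |               ||              |
        +---------------++--------------+
```

Figure 1: Each layer is a clique, and double lines are complete joins. Single lines stand for the edges of $H$, each of which skips a layer.

**Lemma 2.** *Let $C \subseteq V$ with $|C| \le q$. Then $\operatorname{diam}(G-C)>L$ if and only if $C$ covers $H$.*

*Proof.* Every layer has a surviving vertex. Moving one layer at a time, or using one edge within a layer, we get
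$$\operatorname{dist}_{G-C}(u,v) \le \max\{1,|i-j|\} \quad \text{for all surviving } u \in V_i,\ v \in V_j. \tag{1}$$
So only a pair of survivors $a \in V_0$ and $b \in V_{L+1}$ can be at distance more than $L$. Consider any such pair $a,b$.

($\Longleftarrow$) If $C$ covers $H$, then every surviving edge changes the layer index by at most one. Thus $\operatorname{dist}_{G-C}(a,b) \ge L+1$.

($\Longrightarrow$) If $C$ does not cover $H$, then some edge $\{u,v\}$ of $H$ survives, say with $u \in V_i$ and $v \in V_j$, where $1 \le i$ and $i+2 \le j \le 5 \le L$. Applying (1) on both sides of this edge gives
$$\operatorname{dist}_{G-C}(a,b) \le i+1+(L+1-j) \le L.$$
Hence $\operatorname{diam}(G-C) \le L$. □

*Proof of Theorem 1.* Breadth-first search checks a proposed deletion set, so the problem is in NP. Given an instance $(G',k)$ of Vertex Cover, let $q:=k+|E'|$ and construct $H$ and $G$. The graph $G$ has $|V'|+2|E'|+(L+2)(q+1)$ vertices, so this takes polynomial time.

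By Lemma 1, $\tau(G') \le k$ if and only if $\tau(H) \le q$. A cover can be padded with arbitrary vertices of $G$, so this holds if and only if some set $C \subset V$ of exactly $q$ vertices covers $H$. By Lemma 2, this holds if and only if $(G,q,L)$ is a "yes" instance. □

**Remark 1.** Fix $a \in V_0$ and $b \in V_{L+1}$ and forbid their deletion. The proof of Lemma 2 shows that, for $|C| \le q$, we have $\operatorname{dist}_{G-C}(a,b)>L$ if and only if $C$ covers $H$. The NP-hardness of the two-terminal problem for $L \ge 5$, from which the earlier proof starts, is therefore a by-product.

### 2.2 Computing the Fault Diameter

The graphs above stay connected after any $q$ deletions. Hardness therefore holds even when there are too few faults to disconnect the network.

**Corollary 1.** *With $f$ part of the input, it is NP-hard to compute $D_f(G)$, even when $f$ equals the vertex connectivity of $G$.*

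*Proof.* Use the reduction with $L=6$, and let $f:=q+1$. By Lemmas 1 and 2, $D_f(G)>6$ if and only if $\tau(G') \le k$. By (1), no set of at most $q$ vertices disconnects $G$. Deleting the $q+1$ vertices of $V_6$ separates $V_7$ from $V_0$, so the connectivity is exactly $f$. □

## 3 The Complexity of Separation and Verification

In this section, we turn to the two backbone problems for which Validi and Buchanan needed Theorem 1. We write $\overleftrightarrow{G}$ for the directed graph obtained from the graph $G$ of Section 2 by replacing each edge with two opposite directed edges. This changes no distances, before or after vertex deletions.

### 3.1 The Separation Problem for Length-Bounded Vertex Cuts

A *length-$s$ vertex cut* of a directed graph $G=(V,E)$ is a set $C \subseteq V$ with $\operatorname{diam}(G-C)>s$. Validi and Buchanan's integer program has a constraint $\sum_{v \in C} x_v \ge r$ for each such set.

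**Problem:** Separation.
**Input:** A directed graph $G=(V,E)$, a rational vector $x^* \in [0,1]^V$, and positive integers $r$ and $s$.
**Output:** A length-$s$ vertex cut $C$ with $\sum_{v \in C} x^*_v<r$, or a report that there is none.

**Theorem 2** (Validi and Buchanan, 2019)**.** *With hop-based distances:*

1. *Separation can be solved in polynomial time when $s \in \{2,3,4\}$, for all $r \ge 1$;*
2. *its decision version is NP-complete for each fixed $s \ge 5$, already for $r=1$.*

*Proof.* For item 2, the set $C$ is a certificate, so the problem is in NP. Run the reduction of Theorem 1 with $L=s$, and give every vertex of $\overleftrightarrow{G}$ the weight $1/(q+1)$. A set has weight less than one exactly when it has at most $q$ vertices. By Lemmas 1 and 2, a violated constraint exists if and only if $\tau(G') \le k$.

For item 1, consider each ordered pair of distinct vertices $a,b$ with $(a,b) \notin E$. It suffices to find, for each pair, a lightest subset of $V \setminus \{a,b\}$ that meets all $a$-$b$ paths of length at most $s$. Any such subset contains the set $Z$ of middle vertices of the $a$-$b$ paths of length two. If $s=2$, then $Z$ is optimal.

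Let $s \in \{3,4\}$. In $G-Z$, let $A$ be the set of out-neighbors of $a$, let $B$ be the set of in-neighbors of $b$, and let $M$ be the set of remaining vertices other than $a$ and $b$. These sets are disjoint. Form a subgraph $N$ of $G-Z$ by keeping the edges from $a$ to $A$, from $A$ to $B$, and from $B$ to $b$. If $s=4$, also keep the edges from $A$ to $M$ and from $M$ to $B$. Every $a$-$b$ path of $N$ has length at most $s$.

Conversely, let $P$ be an $a$-$b$ path of $G-Z$ of length at most $s$. Let $u$ be its last vertex in $A$, and let $v$ be its first vertex in $B$ after $u$. The vertices between $u$ and $v$ lie in $M$, and there are at most $s-3$ of them. So $a,u,\dots,v,b$ is a path of $N$ that uses only vertices of $P$.

It follows that an optimal set consists of $Z$ and a lightest vertex set, avoiding $a$ and $b$, that meets all $a$-$b$ paths of $N$. With nonnegative rational weights, the latter can be found in polynomial time by vertex splitting and maximum flow (see Schrijver, 2003). □

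### 3.2 Verification of Fault-Tolerant Backbones

Following Validi and Buchanan, call $D \subseteq V$ a *latency-$s$ connected dominating set* (CDS) if, for all $a,b \in V$, some $a$-$b$ path of length at most $s$ has all its interior vertices in $D$. It is *$r$-robust* if $D \setminus F$ has this property for every $F \subseteq D$ with $|F|<r$.

**Corollary 2.** *Fix $s \ge 5$. Given a directed graph, a vertex set $D$, and an integer $r$, it is coNP-complete to decide whether $D$ is an $r$-robust latency-$s$ CDS under hop-based distances. This holds even if every edge is present in both directions.*

*Proof.* A failing set $F$ certifies a "no" instance, so the problem is in coNP.

The whole vertex set $V$ is $r$-robust if and only if every length-$s$ vertex cut has at least $r$ vertices. Indeed, a smaller cut is a failing set. Conversely, if $F$ fails for the pair $a,b$, then $F \setminus \{a,b\}$ is a length-$s$ vertex cut with fewer than $r$ vertices.

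Now take $\overleftrightarrow{G}$ with $L=s$, and let $D:=V$ and $r:=q+1$. By Lemmas 1 and 2, $D$ is $r$-robust if and only if $\tau(G')>k$. □

## 4 Conclusion

In this paper, we prove the NP-completeness of diameter interdiction for every fixed $L \ge 5$ with one chain of cliques and one distance estimate. The construction also shows where the number five comes from. Three interior layers that are pairwise nonconsecutive first become available at $L=5$. When $L \le 4$, every shortcut between interior layers joins $V_1 \cup V_2$ to $V_3 \cup V_4$. The shortcuts then form a bipartite graph, for which Vertex Cover is solvable in polynomial time.
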